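# The Slack Constraint in Robust Data-Driven MPC: Exact Thresholds for Tractability and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust data-driven model predictive control (MPC) scheme of Berberich, Köhler, Müller, and Allgöwer contains a non-convex constraint on its slack variable. We determine two limits on solving its online problem efficiently under polyhedral input constraints. First, the slack constraint is redundant once the ratio of the two regularization weights reaches a number computed from the data by linear programming. At any fixed fraction of this number, exact solution is NP-hard, already for a unit delay and horizon two. Second, if the data matrix has $d$ rows and $K>d$ columns, one convex quadratic program yields a feasible point within the factor $K/(K-d)$ of optimal. For every fixed bound $d/K\le\delta<1$, any factor below $1/(1-\delta)$ is NP-hard to achieve when the number of inputs may grow. For persistently exciting data, small noise, and suitable tuning, the convex program is practically exponentially stabilizing in a multi-step implementation.

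## I. Introduction

One persistently exciting experiment describes all trajectories of a controllable linear time-invariant (LTI) system [2]. This makes it possible to run MPC without identifying a model [3]. Closed-loop guarantees under output noise were first obtained in [1], where the prediction equation is relaxed by a slack variable $\sigma$ subject to
$$\|\sigma_k\|_\infty\le\bar\varepsilon(1+\|\alpha\|_1).$$
Here $\bar\varepsilon$ is the noise bound and $\alpha$ combines the columns of the data matrix. The constraint is non-convex, and the stability theorem of [1] concerns global minimizers. Remark 3 of [1] suggests enforcing the constraint through a large slack penalty, or replacing its right-hand side by a large multiple of $\bar\varepsilon$. Neither suggestion is quantified.

Later work avoids the constraint. Bongard et al. [5] show that stability survives its removal if the slack penalty grows like $1/\bar\varepsilon$. Related scalings are used in [6], [7], and the constraint is omitted in [8]; see [4] for a survey. These results concern modified controllers. To our knowledge, it has remained open when the original problem can be solved, and how well it can be approximated.

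In this paper, we give matching upper and lower bounds for both questions. The first threshold is $\lambda_\sigma=\kappa\lambda_\alpha$, where $\lambda_\sigma,\lambda_\alpha$ are the regularization weights and $\kappa$ depends only on the data. From this value on, the constraint can be deleted without changing the minimizers. Below it, the problem is NP-hard for one fixed scalar plant, even with arbitrarily small noise and arbitrarily strong excitation. The second threshold is the approximation factor $1/(1-\delta)$, where $\delta<1$ bounds the ratio of rows to columns of the data matrix. A convex quadratic program (QP) attains it. Unless P = NP, no polynomial-time method attains a smaller constant for plants with arbitrarily many inputs. All lower bounds are worst-case statements over the data, and they concern the optimization problem rather than stabilization itself.

The proofs draw on known ideas. Norm maximization was related to the partition problem in [9], and quadratic programming to two-prover games in [10]. Our rounding step is a vertex argument of Shapley–Folkman type, as used for additive duality gaps in [11], [12]. The new elements are the exact multiplicative factor, the penalty threshold, and matching hard instances that are Hankel data of an LTI system.

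Section II states the problem. Section III treats the penalty threshold. Section IV introduces the convex scheme and proves its approximation and stability properties, and Section V shows that its factor is optimal. Section VI evaluates the bounds for the example of [1], and Section VII concludes the paper.

## II. Preliminaries

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\mathbf 1$ for the all-ones vector, and $|\alpha|$ for the entrywise modulus. The Hankel matrix of depth $L$ of a sequence $x$ is $H_L(x)$. The sequence is persistently exciting of order $L$ if this matrix has full row rank.

The plant is a minimal LTI system of order $n$ with $m$ inputs and $p$ outputs. A trajectory $(u^d,y^d)$ of length $N$ is recorded with outputs $\tilde y^d=y^d+\varepsilon^d$. Online, we measure $\tilde y=y+\varepsilon$. All noise entries have modulus at most $\bar\varepsilon>0$. The data matrix is
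$$H=\begin{bmatrix}H_{L+n}(u^d)\\H_{L+n}(\tilde y^d)\end{bmatrix}\in\mathbb R^{d\times K},\qquad d=(m+p)(L+n),\quad K=N-L-n+1 .$$
Let $\xi_t$ collect the $n$ inputs and outputs preceding time $t$, and let $\tilde\xi_t$ be its measured version. For the setpoint zero, the problem of [1] is
$$J^*=\min_{\alpha,\sigma,\bar u,\bar y}\ \sum_{k=0}^{L-1}\left(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\right)+\lambda_\alpha\bar\varepsilon\|\alpha\|_2^2+\lambda_\sigma\|\sigma\|_2^2 \tag{1a}$$
subject to
$$\begin{bmatrix}\bar u\\ \bar y+\sigma\end{bmatrix}=H\alpha, \tag{1b}$$
$$(\bar u,\bar y)_{[-n,-1]}=\tilde\xi_t,\quad (\bar u,\bar y)_{[L-n,L-1]}=0,\quad \bar u_k\in\mathbb U\ \ (k\ge0), \tag{1c}$$
$$\|\sigma_k\|_\infty\le\bar\varepsilon(1+\|\alpha\|_1),\quad k\in\mathbb K . \tag{1d}$$
The sequences are indexed from $-n$ to $L-1$. We take $Q,R\succ0$, $\lambda_\alpha>0$, $\lambda_\sigma\ge0$, and a polyhedron $\mathbb U$ with $0$ in its interior. The index set $\mathbb K$ is $\mathbb I_{[0,L-1]}$ in [1] and $\mathbb I_{[-n,L-1]}$ in [4]. Our results cover both choices. Feasible sublevel sets are compact, so the minimum is attained whenever (1) is feasible.

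**Definition 1.** An instance of (1) is *admissible* if its data and initial condition come from a plant and noise as above, $u^d$ is persistently exciting of order $L+2n$, and $L\ge2n$.

These are the standing assumptions of [1]. They imply that the noise-free data matrix spans all trajectories of length $L+n$ [2]. The stability theorem of [1] also requires $\bar\varepsilon$ and $c_{pe}\bar\varepsilon$ to be small. Here $c_{pe}=\|H_{ux}^\dagger\|_2^2$, and $H_{ux}$ consists of $H_{L+n}(u^d)$ with the initial state of each column appended.

In complexity statements, all numbers are rational and encoded in binary. Convex QPs are solvable exactly in polynomial time [13]. Approximating $J^*$ within a factor $\gamma$ means computing a number in $[J^*,\gamma J^*]$. Deciding $J^*\le J$ is in NP: guess a sign vector $s$, replace $\|\alpha\|_1$ by $s^\top\alpha$, and solve the resulting QP.

## III. Omitting the slack constraint

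In this section, we identify the penalty weight at which (1d) becomes redundant. Section III-A proves sufficiency, and Section III-B proves hardness below this weight.

### A. A sufficient penalty weight

For each output row $i$ of $H$ with time index in $\mathbb K$, let $e_i$ be the corresponding unit vector and set
$$\kappa_i=\min\{\|g\|_\infty: Hg=e_i\},\qquad \kappa=\max_i\kappa_i, \tag{2}$$
with $\min\emptyset=\infty$. Each $\kappa_i$ is the value of a linear program.

**Theorem 1.** *If $\lambda_\sigma\ge\kappa\lambda_\alpha$, then deleting (1d) changes neither the value nor the minimizers of (1), for any initial condition.*

*Proof.* Take a minimizer of (1a)–(1c) and a vector $g$ attaining $\kappa_i$. Let $\sigma^{(i)}$ be the slack in row $i$. Adding $sg$ to $\alpha$ and $s$ to $\sigma^{(i)}$ preserves (1b) and (1c) for all real $s$. Stationarity at $s=0$ gives $\lambda_\sigma\sigma^{(i)}=-\lambda_\alpha\bar\varepsilon g^\top\alpha$. Hence $|\sigma^{(i)}|\le\bar\varepsilon\|\alpha\|_1$, and (1d) holds. ∎

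For random noise, $\kappa$ has an asymptotic bound that does not depend on the plant.

**Proposition 1.** *Let the entries of $\varepsilon^d$ be i.i.d., symmetric, and independent of the noise-free data, with mean modulus $\bar e>0$. For fixed $L$, almost surely*
$$\limsup_{N\to\infty}K\kappa\le1/\bar e .$$
*For the plant $y_t=u_{t-1}$, the limit exists and equals $1/\bar e$.*

*Proof.* By duality, $1/\kappa_i=\min\{\|H^\top v\|_1:v_i=1\}$. Split the columns into residue classes modulo $L+n$, and consider a class of $K'$ columns. Their time windows are disjoint. The noise entries $\epsilon_j$ in row $i$ of these columns are therefore independent of the noise-free data and of the other noise entries in these columns, on which we condition.

For $v_i=1$ we have $(H^\top v)_j=\epsilon_j-a_j$, where $a$ ranges over a fixed affine space of dimension below $d$. Clipping $a$ to $[-\bar\varepsilon,\bar\varepsilon]$ gives
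$$\tilde a=\tfrac12\int_{-\bar\varepsilon}^{\bar\varepsilon}\operatorname{sgn}(a-s\mathbf 1)\,ds,\qquad |\epsilon_j-a_j|\ge|\epsilon_j|-\operatorname{sgn}(\epsilon_j)\tilde a_j .$$
The integrand takes values in a fixed set of $O(K^d)$ vectors $\omega$, the sign patterns of a hyperplane arrangement in dimension at most $d$. For each $\omega$, Hoeffding's inequality gives
$$\sum_j\big(|\epsilon_j|-\bar\varepsilon\operatorname{sgn}(\epsilon_j)\omega_j\big)\ge K'\bar e-\bar\varepsilon K^{2/3},$$
except with probability $\exp(-K^{1/3}/8)$. A union bound over patterns, classes, and rows, together with the Borel–Cantelli lemma, yields $1/\kappa\ge K\bar e-O(K^{2/3})$ almost surely.

For the unit delay, subtract the input row of time $-1$ from the output row of time $0$. Only noise remains, so $1/\kappa\le K(\bar e+o(1))$. ∎

### B. Hardness below the threshold

**Theorem 2.** *Consider $y_t=u_{t-1}$ with $L=2$ and $\mathbb U=\mathbb R$. Fix positive numbers $Q,R,\lambda_\alpha,\lambda_\sigma,\bar\varepsilon,\bar c$ and a number $b\in[0,\bar\varepsilon]$ with $\vartheta:=b\lambda_\sigma/\lambda_\alpha<1$. Fix an initial condition $\tilde\xi_t=(X,0)$ with*
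$$X\ge\bar\varepsilon\,\frac{2+\lambda_\sigma/Q}{1-\vartheta}. \tag{3}$$
*Given $J$ and admissible data with $\kappa=1/b$ and $c_{pe}\le\bar c$, deciding whether $J^*\le J$ is NP-complete.*

*Proof.* We reduce from the NP-complete partition problem [14]: given positive integers $w_1,\dots,w_r$, decide whether some signed sum $\sum_j\pm w_j$ vanishes. Put $q=r+6$ and $K=4q+5$.

**(i). An auxiliary QP.** Let $\mu=\lambda_\alpha\bar\varepsilon$ and $\mu_1=b^2R\lambda_\sigma/(R+\lambda_\sigma)$. Define $J$ as the minimum of
$$Qy^2+\lambda_\sigma s^2+\mu\nu_0^2+(\mu+\mu_1)\nu_1^2+\mu(K-2)\tau^2 \tag{4}$$
over five real variables, subject to
$$y+s+b\nu_0\ge X,\qquad s\le\bar\varepsilon\big(1+\nu_0+\nu_1+(K-2)\tau\big).$$
The minimizer is unique and computable in polynomial time. With multipliers $\pi_1,\pi_2\ge0$, it satisfies
$$Qy=\pi_1,\quad \lambda_\sigma s=\pi_1-\pi_2,\quad \mu\nu_0=b\pi_1+\bar\varepsilon\pi_2,\quad (\mu+\mu_1)\nu_1=\mu\tau=\bar\varepsilon\pi_2 .$$
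Suppose $\pi_2=0$. The second constraint then reads $(1-\vartheta)s\le\bar\varepsilon$, and the first reads $(1+\lambda_\sigma/Q+\vartheta b/\bar\varepsilon)s\ge X$. This contradicts (3). Thus $\pi_2>0$, so $\tau>0$ and the second constraint is active. It follows that $s>0$ and $\pi_1>0$, so the first constraint is active too. From now on, $y,s,\nu_0,\nu_1,\tau$ denote this minimizer.

**(ii). The data.** Set
$$t_0=\frac{\lambda_\sigma b\nu_1}{(R+\lambda_\sigma)\tau},\qquad t_{-1}=\frac X\tau,\qquad t_{-2}=b .$$
Choose an integer $B>t_0+t_{-1}+t_{-2}$ with $B^{-2}\le\bar c$. Let $a\in\mathbb R^q$ list $Bw_1,\dots,Bw_r$, followed by two copies of each $t_i/2$.

Start the plant at rest and record $N=4q+7$ samples. Apply $u^d_{4j}=a_j$ for $j\in\mathbb I_{[1,q]}$, and zero input otherwise. The only nonzero noise sample is $\varepsilon^d_{4q+4}=b$. The first impulse gives persistence of excitation of order four.

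The vector $\alpha$ splits into four blocks $\alpha^{(1)},\alpha^{(0)},\alpha^{(-1)},\alpha^{(-2)}\in\mathbb R^q$, three coefficients $\gamma_{-1},\gamma_0,\gamma_1$ of the noisy columns, and two coefficients of zero columns. Equation (1b) becomes
$$\bar u_k=a^\top\alpha^{(k)},\qquad \bar y_k+\sigma_k=a^\top\alpha^{(k-1)}+b\gamma_k,\qquad k\in\mathbb I_{[-1,1]}. \tag{5}$$
In particular, $\kappa=1/b$ and $c_{pe}=\|a\|_2^{-2}\le\bar c$.

**(iii). If $J^*\le J$, a partition exists.** Take a minimizer of (1). By (5), $\bar y_0+\sigma_0=X+b\gamma_0$ and $\sigma_1=\bar u_0+b\gamma_1$. The latter implies $R\bar u_0^2+\lambda_\sigma\sigma_1^2\ge\mu_1\gamma_1^2$.

Let $\tau'$ be the mean modulus of the $K-2$ entries of $\alpha$ other than $\gamma_0,\gamma_1$. Then $(\bar y_0,\sigma_0,|\gamma_0|,|\gamma_1|,\tau')$ is feasible for (4), and by the Cauchy–Schwarz inequality its cost is at most $J^*$. If $J^*\le J$, equality holds throughout. Hence all these $K-2$ entries have modulus $\tau>0$.

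The terminal constraint $a^\top\alpha^{(1)}=0$ now gives a vanishing signed sum of the $a_j$. The last six entries total less than $B$, so the signed sum of the $w_j$ vanishes.

**(iv). If a partition exists, $J^*\le J$.** Each pair $(t_i/2,t_i/2)$ can contribute $0$ or $t_i$ to a signed sum. We can thus choose all four blocks in $\{\pm\tau\}^q$ such that $a^\top\alpha^{(1)}=0$ and $a^\top\alpha^{(i)}=\tau t_i$ for $i\le0$. Put $(\gamma_{-1},\gamma_0,\gamma_1)=-(\tau,\nu_0,\nu_1)$, and give the zero columns the coefficient $\tau$. Then (5) and (1c) hold with
$$\bar u_0=\tau t_0,\quad\bar y_0=y,\quad (\sigma_{-1},\sigma_0,\sigma_1)=\Big(0,\ s,\ -\frac{Rb\nu_1}{R+\lambda_\sigma}\Big).$$
Constraint (1d) holds because $s=\bar\varepsilon(1+\|\alpha\|_1)$ and $|\sigma_1|\le\bar\varepsilon\nu_1$. The cost equals $J$. ∎

Since $\vartheta=\lambda_\sigma/(\kappa\lambda_\alpha)$, the two theorems meet exactly. Problem (1) reduces to a QP for $\vartheta\ge1$, and it is NP-hard for every fixed $\vartheta\in(0,1)$. The case $b=0$ shows that no data-independent choice of weights removes the difficulty.

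**Remark 1.** The reduction is also polynomial in the encoding length of the fixed numbers. For given weights and $b=0$, the numbers $\bar\varepsilon$, $c_{pe}$, and $X$ may therefore be exponentially small in $N$. Theorem 2 concerns exact solution only. Hardness at constant accuracy is proved in Section V.

## IV. Convex data-driven MPC

In this section, we give a convex scheme that applies to all weights. Section IV-A bounds its suboptimality for (1), and Section IV-B analyzes the closed loop.

### A. Convex MPC scheme

We add a variable $\beta\in\mathbb R^K$ and let it replace $|\alpha|$ in both the cost and the slack bound:
$$\begin{aligned}J^c=\min\ &\sum_{k=0}^{L-1}\left(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\right)+\lambda_\alpha\bar\varepsilon\|\beta\|_2^2+\lambda_\sigma\|\sigma\|_2^2\\ \text{s.t. }&\text{(1b), (1c)},\quad|\alpha|\le\beta,\quad\|\sigma_k\|_\infty\le\bar\varepsilon(1+\mathbf 1^\top\beta),\ \ k\in\mathbb K .\end{aligned}\tag{6}$$
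This is a convex QP, and the choice $\beta=|\alpha|$ shows $J^c\le J^*$. The next result converts any surplus $\beta-|\alpha|$ into a motion in the kernel of $H$.

**Lemma 1.** *Let $K>d$ and $|\alpha|\le\beta$. One can compute in polynomial time a vector $\alpha'$ with*
$$H\alpha'=H\alpha,\qquad\|\alpha'\|_1=\mathbf 1^\top\beta,\qquad\|\alpha'\|_2^2\le\frac K{K-d}\|\beta\|_2^2 .$$

*Proof.* Put $a=|\alpha|$ and $T=\mathbf 1^\top\beta$. If $T=\|\alpha\|_1$, take $\alpha'=\alpha$. Otherwise, the piecewise linear function $\tau\mapsto\sum_j\max\{a_j,\tau\}-d\tau$ starts below $T$ and tends to infinity. Choose $\tau>0$ at which it equals $T$, and set
$$I=\{j:a_j>\tau\},\qquad k=K-d-|I|,\qquad E=\sum_{j\in I}a_j^2+k\tau^2 .$$
Then $T=\sum_{j\in I}a_j+k\tau$, so $k>0$.

Consider the polytope
$$\{z: Hz=H\alpha,\ \ z_j=\alpha_j\ (j\in I),\ \ |z_j|\le\tau\ (j\notin I)\}.$$
It contains $\alpha$. Compute a vertex $v$. The columns of $H$ with $j\notin I$ and $|v_j|<\tau$ are linearly independent, so there are at most $d$ of them. Hence $\|v\|_1\ge T$. Choose $\alpha'$ on the segment from $\alpha$ to $v$ with $\|\alpha'\|_1=T$. Its entries outside $I$ have moduli at most $\tau$ that sum to $k\tau$. Thus $\|\alpha'\|_2^2\le E$.

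It remains to bound $E$. Let $\nu=k\tau/(k+d)\le\tau$. For $j\in I$ we have $\beta_j^2\ge a_j^2+2\nu(\beta_j-a_j)$. For the other $k+d$ indices we have $\beta_j^2\ge2\nu\beta_j-\nu^2$. Summing gives
$$\|\beta\|_2^2\ge\sum_{j\in I}a_j^2+\frac{k^2\tau^2}{k+d}=E-d\tau^2\frac k{k+d}\ge E-\frac dK(K-d)\tau^2 .$$
Since $(K-d)\tau^2\le E$, we obtain $\|\beta\|_2^2\ge(1-d/K)E$. ∎

**Theorem 3.** *Let $K>d$. Then (1) is feasible if and only if (6) is. Any minimizer of (6) can be turned, in polynomial time and without changing $\bar u,\bar y,\sigma$, into a feasible point of (1) with cost at most $\frac K{K-d}J^c$. In particular,*
$$J^c\le J^*\le\frac K{K-d}J^c .$$
*The optimal inputs $\bar u^c$ of (6) and $\bar u^*$ of (1) satisfy*
$$\sum_{k=0}^{L-1}\|\bar u^*_k-\bar u^c_k\|_R^2\le\frac d{K-d}J^c .$$

*Proof.* Replacing $\alpha$ by $\alpha'$ from Lemma 1 proves all claims but the last. The cost of (6) is a positive semidefinite quadratic form $f$ on a convex set. Its minimizer $z^c$ therefore satisfies $f(z-z^c)\le f(z)-f(z^c)$ for all feasible $z$. Apply this to a minimizer of (1) with $\beta=|\alpha^*|$. ∎

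The rounding leaves the input unchanged, so a controller never has to perform it. Longer experiments enlarge the online problem, but they also drive the relative gap between (1) and (6) to zero.

### B. Practical exponential stability

As in [1], we apply the first $n$ optimal inputs and then solve the problem again. Let $J^c_t$ be the value of (6) at time $t$.

**Theorem 4.** *Fix the plant, $Q,R,\mathbb U$, a horizon $L\ge2n$, and a noise-free data trajectory whose input is persistently exciting of order $L+2n$. For every $\bar J>0$, there exist $\rho\in(0,1)$ and $\underline\lambda_\sigma\ge0$ with the following property. For all $\lambda_\alpha>0$ and $\lambda_\sigma\ge\underline\lambda_\sigma$, there are $\bar\varepsilon_0,c_0>0$ such that, for $\bar\varepsilon\le\bar\varepsilon_0$ and all offline and online noise within this bound, $J^c_t\le\bar J$ implies feasibility at time $t+n$ and*
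$$J^c_{t+n}\le\rho J^c_t+c_0\bar\varepsilon^2\le\bar J,\qquad\|\xi_{t+n}\|_2^2\le c_0(J^c_t+\bar\varepsilon^2).$$
*If $\mathbb K=\mathbb I_{[-n,L-1]}$, one may take $\underline\lambda_\sigma=0$.*

*Proof.* The candidate solutions and the prediction error bound follow [1]. Let $\eta\in(0,1]$ be chosen later. Put $\underline\lambda_\sigma=0$ if $\mathbb K=\mathbb I_{[-n,L-1]}$, and $\underline\lambda_\sigma=\eta^{-2}$ otherwise. Take $\bar\varepsilon$ so small that $\bar\varepsilon\le\eta^2\lambda_\alpha$ and $\lambda_\alpha\bar\varepsilon+\lambda_\sigma\bar\varepsilon^2\le\eta$. Constants $C$ depend only on the objects fixed in the first sentence of the theorem. Constants $C'$ may also depend on $\bar J,\eta,\lambda_\sigma$.

**(i). Candidates.** Suppose inputs in $\mathbb U$ steer the true state at time $t+n$ to zero in $L-n$ steps, with total stage cost $S$. Prepend $\xi_{t+n}$ and append $n$ zeros. This trajectory equals the noise-free data matrix times some $\alpha$ with $\|\alpha\|_2^2\le C(S+\|\xi_{t+n}\|_2^2)$. Take $\beta=|\alpha|$, and let $\sigma$ be $H_{L+n}(\varepsilon^d)\alpha$ minus the online noise in its first $n$ samples. This is feasible for (6), so
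$$J^c_{t+n}\le S+C\eta\big(S+\|\xi_{t+n}\|_2^2\big)+C'\bar\varepsilon^2 . \tag{7}$$

**(ii). Prediction error.** Put $e=\eta\sqrt{J^c_t}+\bar\varepsilon$. The minimizer at time $t$ satisfies $\bar\varepsilon\|\alpha\|_2\le\bar\varepsilon\|\beta\|_2\le e$. It also satisfies $\|\sigma\|_2\le Ce$, by the slack bound or by the penalty. Hence $H_{L+n}(y^d)\alpha$ is within $Ce$ of $\bar y$, and it is an exact output for the input $\bar u$. Its first $n$ samples are within $Ce$ of the true past outputs.

By observability, the true response to $\bar u$ is within $Ce$ of $\bar y$. By the terminal constraint, the true state after $L-n$ steps has norm at most $Ce$. The true cost of these steps is at most
$$\big(\sqrt{J^c_t}+Ce\big)^2\le(1+C\eta)J^c_t+C'\bar\varepsilon^2 .$$
Let $S_0$ be the part incurred in the first $n$ steps. Then $\|\xi_{t+n}\|_2^2\le CS_0$, which proves the bound on $\xi_{t+n}$.

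**(iii). Contraction.** Keep the remaining $L-2n$ inputs and append $n$ deadbeat inputs. These lie in $\mathbb U$ if $\eta$ and $\bar\varepsilon$ are small, and they add a cost of at most $Ce^2$. By (7),
$$J^c_{t+n}\le(1+C\eta)J^c_t-S_0+C'\bar\varepsilon^2, \tag{8}$$
which is at most $2\bar J$ for small $\eta,\bar\varepsilon$.

If $S_0$ is below a fixed constant $\bar S>0$, immediate deadbeat control respects $\mathbb U$, and (7) gives $J^c_{t+n}\le CS_0+C'\bar\varepsilon^2$. Otherwise $J^c_{t+n}\le2\bar JS_0/\bar S$. In both cases $J^c_{t+n}\le\Gamma S_0+C'\bar\varepsilon^2$, with $\Gamma$ independent of $\eta$. Inserting this into (8) yields
$$(1+1/\Gamma)J^c_{t+n}\le(1+C\eta)J^c_t+C'\bar\varepsilon^2 .$$
Choose $\eta$ with $C\eta<1/\Gamma$, and then take $\bar\varepsilon_0$ small enough. ∎

**Remark 2.** For $\lambda_\sigma\ge\eta^{-2}$, the proof also applies when the slack bound is deleted. For $\lambda_\sigma=0$, deletion makes the input independent of the measured outputs, so unstable plants cannot be stabilized. Problem (6) with $\mathbb K=\mathbb I_{[-n,L-1]}$ covers this case as well.

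## V. Limits of approximation

In this section, we show that the factor in Theorem 3 cannot be lowered. Section V-A embeds a norm maximization problem into (1), and Section V-B supplies hard instances of that problem.

### A. Embedding into Hankel data

**Definition 2.** Let $G\in\mathbb Q^{r\times c}$ have full row rank, and let $\mathbb V\subseteq\mathbb R^r$ be a possibly unbounded box with $0$ in its interior. The pair has *yield* $\theta\in(0,1]$ with tolerance $\eta$ if the following hold.

- **(Y1)** For each $s\in[0,1]$, some $z$ satisfies $Gz\in\mathbb V$, $\|Gz\|_2\le\eta$, $\|z\|_1=cs$, and $\|z\|_2^2=cs^2/\theta$.
- **(Y2)** If $Gz\in\mathbb V$ and $\|z\|_2^2/c+\|Gz\|_2^2\le1/\eta$, then $\|z\|_1\le\sqrt{\theta c}\,\|z\|_2+\eta c$.

Fix positive scalars $Q,R,\lambda_\alpha,\lambda_\sigma,\Lambda$, where the input weight is $R$ times the identity. For $c\ge L\ge5$, put
$$\eta=L^{-2},\qquad\tau=\Lambda/\lambda_\alpha,\qquad\bar\varepsilon=1/(\tau cL).$$
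Consider the first-order plant
$$u=(v,w,w')\in\mathbb R^{r+2},\qquad y_t=w_t+w'_{t-1},$$
with $\mathbb U=\mathbb V\times[-1,1]^2$ or $\mathbb U=\mathbb V\times\mathbb R^2$.

Start at rest and record $N=(c+3)(L+2)-1$ samples without noise. At time $j(L+2)-1$, apply the $j$-th column of $\operatorname{diag}(G/\tau,\eta^{-1},\eta^{-1})$, for $j\in\mathbb I_{[1,c+2]}$. At all other times, apply zero. The initial condition is $u_{t-1}=(0,0,1)$, $\tilde y_{t-1}=0$.

Each impulse appears alone at each position of a window of length $L+2$, so the instance is admissible. Moreover,
$$d=(r+3)(L+1),\qquad K=(c+2)(L+2)+1,$$
$$K\bar\varepsilon\le2/\tau,\qquad c_{pe}=\max\{\tau^2\|G^\dagger\|_2^2,\ \eta^2\}. \tag{9}$$
Define the decreasing function
$$\psi(\theta)=\Big(\frac1Q+\frac1R+\frac1{\Lambda_\theta}\Big)^{-1},\qquad\Lambda_\theta=\lambda_\sigma+\frac\Lambda\theta .$$

**Lemma 2.** *Suppose $(G,\mathbb V)$ has yield $\theta$ with tolerance $L^{-2}$. For sufficiently large $L$, every minimizer of (1) satisfies*
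$$J^*=\psi(\theta)+O(L^{-1/2}),\qquad\bar w_0^*=-\psi(\theta)/R+O(L^{-1/4}).$$
*The constants and the required size of $L$ depend only on $Q,R,\lambda_\alpha,\lambda_\sigma,\Lambda$.*

*Proof.* Write $\psi=\psi(\theta)$. For $k\in\mathbb I_{[-1,L-1]}$, let $\tau z_k\in\mathbb R^c$ collect the coefficients of the columns that carry one of the first $c$ impulses at position $k$. There are $c+2L+5\le4c$ other coefficients. Equations (1b) and (1c) give
$$\bar v_k=Gz_k\in\mathbb V,\qquad\bar y_0+\sigma_0-\bar w_0=1 .$$
Block $k$ contributes $\|z_k\|_1/(cL)$ to $\bar\varepsilon\|\alpha\|_1$. It contributes $\Lambda\|z_k\|_2^2/(cL)$ to $P:=\lambda_\alpha\bar\varepsilon\|\alpha\|_2^2$.

**(i). Upper bound.** Put $s=\psi/\Lambda_\theta\le1$. Use the vector from (Y1) for $z_0,\dots,z_{L-2}$, and let $z_{-1}=z_{L-1}=0$. Two further coefficients, of modulus at most $\eta$, produce $\bar w'_{-1}=1$ and $\bar w_0=-\psi/R$. Set $\sigma_0=(1-1/L)s$ and $\bar y_0=\psi/Q+s/L$, and set all remaining coefficients, slacks, and outputs to zero. This point is feasible, so $J^*\le\psi+O(1/L)$.

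**(ii). Lower bound.** Since $\psi\le Q$, a minimizer has $P=O(1)$ and $\|z_k\|_2^2/c+\|Gz_k\|_2^2=O(L)$. Thus (Y2) applies to every block for large $L$. With (1d) and the Cauchy–Schwarz inequality,
$$|\sigma_0|\le\bar\varepsilon+\sqrt{\frac{L+1}L\,\frac{\theta P}\Lambda}+2\eta+2\sqrt{\frac P{\Lambda L}}=\sqrt{\frac{\theta P}\Lambda}+O(L^{-1/2}).$$
Let $s'$ be $\sigma_0$ clipped to modulus at most $\sqrt{\theta P/\Lambda}$. Then $\chi:=\bar y_0+s'-\bar w_0=1+O(L^{-1/2})$. Completing squares gives
$$J^*\ge Q\bar y_0^2+R\bar w_0^2+\Lambda_\theta s'^2\ge\psi\chi^2+R\,(\bar w_0+\psi\chi/R)^2 .$$
Together with (i), this proves both claims. ∎

### B. Hardness of approximation

We use two published results.

**Label Cover** [15], [16]. An instance is a bipartite graph on $V_1\cup V_2$ in which all vertices of $V_1$ have the same degree $\Delta$, with a map $\phi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies the edge $e=(i,j)$ if $\phi_e$ sends the label of $i$ to that of $j$. For every $\epsilon_0>0$, there are alphabets $\Sigma_1,\Sigma_2$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\epsilon_0$ can.

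**The $2\to1$ norm** ([17], in the form given in [18]). For every $\epsilon_0>0$, it is NP-hard to distinguish matrices $A\in\mathbb Q^{c\times c}$ that fix some vector in $\{\pm1\}^c$ from those with $\|Az\|_1\le(\sqrt{2/\pi}+\epsilon_0)\sqrt c\,\|z\|_2$ for all $z$.

**Theorem 5.** *The following tasks are NP-hard on admissible instances with $n=p=1$, where the number of inputs is part of the instance. In each task, the horizon and the scalar weights are suitable constants, unless stated otherwise.*

*(a) For fixed $\delta\in(0,1)$ and $1\le\gamma<1/(1-\delta)$: approximating $J^*$ within the factor $\gamma$, when $d\le\delta K$ and $\mathbb U$ is a bounded box.*

*(b) For fixed $\gamma\in(0,1/2)$: deciding whether a given component of $\bar u^*_0$, constrained to $[-1,1]$, lies in $[-\gamma,\gamma]$ or in $[-1,-1+\gamma]$, when $\mathbb U$ is a bounded box.*

*(c) For fixed $\bar c>0$, when $\mathbb U=\mathbb R^m$, $c_{pe}\le\bar c$, and $K\bar\varepsilon\le\bar c$: approximating $J^*$ within any fixed factor below $\pi/2$. In this class, for arbitrary fixed positive weights, it is also NP-hard to compute $\bar u_0^*$ up to some fixed positive error.*

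*Proof.* **(i). Construction for (a) and (b).** Fix $L$ and a dyadic rational $\varrho>1/\delta$. Put $\eta=L^{-2}$ and take a Label Cover instance with $\epsilon_0=\eta^2/36$. By duplicating labels, enlarge $\Sigma_1$ to size $M$, a power of two. Set
$$h=M|V_1|,\qquad f=(1+\Delta|\Sigma_2|)|V_1|,\qquad c=\varrho h,\qquad r=h+f .$$
A polynomially large $M$ ensures that $c\ge L$ is an integer and that $r+3\le\delta c$. The latter gives $d\le\delta K$.

For $x=(x_i)_{i\in V_1}$ with $x_i\in\mathbb R^M$, let $\phi_ex_i\in\mathbb R^{\Sigma_2}$ be obtained by summing $x_i$ over the fibers of $\phi_e$. For each non-isolated $j\in V_2$, fix one incident edge $e'=(i',j)$ and define $x_j=\phi_{e'}x_{i'}$. Let $Fx\in\mathbb R^f$ list the sums $\mathbf 1^\top x_i$ for $i\in V_1$, followed by the vectors $\phi_ex_i-x_j$ for all edges $e=(i,j)$.

Let $W\in\{\pm1\}^{M\times M}$ be a Hadamard matrix, so $W^\top W=MI$. Split $z=(z',z'',z''')\in\mathbb R^h\times\mathbb R^f\times\mathbb R^{c-r}$, and define $x$ by $z'_i=Wx_i$. With $\epsilon=\epsilon_0/M$, set
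$$Gz=\frac\eta c\begin{bmatrix}x\\Fx+\frac{\epsilon\eta}c z''\end{bmatrix},\qquad\mathbb V=\frac\eta c\Big([-\epsilon,1]^h\times[-1,1]^{|V_1|}\times[-\epsilon,\epsilon]^{f-|V_1|}\Big).$$
The matrix $G$ has full row rank, and all points of $\mathbb V$ have norm at most $\eta$.

**(ii). Satisfiable instances have yield $1$.** Let $x_i$ be $s$ times the unit vector of the label of $i$ in a satisfying labeling. Set all entries of $z''$ and $z'''$ to $-s$. Then $Gz\in\mathbb V$ and every entry of $z$ has modulus $s$, which gives (Y1). Property (Y2) is the Cauchy–Schwarz inequality.

**(iii). The other instances have yield $\theta=1-1/\varrho$.** For (Y1), take $z'=0$ and set the other $\theta c$ entries to $s/\theta\le c$.

Now let $z$ be as in (Y2). Then $\|z''\|_\infty\le c/\eta$, so
$$x_i\ge-\epsilon\mathbf 1,\qquad\mathbf 1^\top x_i\le1+\epsilon,\qquad\|\phi_ex_i-x_j\|_\infty\le2\epsilon .$$
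For $i\in V_1$, let $\hat x_i$ be the positive part of $x_i$ divided by $1+2\epsilon_0$. Its entries sum to at most one, and $\|\hat x_i-x_i\|_1\le3\epsilon_0$. Define $\hat x_j$ for $j\in V_2$ through the fixed edges as before. Then $\|\phi_e\hat x_i-\hat x_j\|_\infty\le8\epsilon_0$.

Label all vertices independently according to these vectors, assigning any missing probability arbitrarily. The edge $e=(i,j)$ is satisfied with probability at least
$$(\phi_e\hat x_i)^\top\hat x_j\ge\|\phi_e\hat x_i\|_2^2-8\epsilon_0\ge\|\hat x_i\|_2^2-8\epsilon_0 .$$
No labeling satisfies more than a fraction $\epsilon_0$ of the edges, and the degrees in $V_1$ are equal. The mean of $\|\hat x_i\|_2^2$ over $V_1$ is therefore at most $9\epsilon_0$. Hence the mean of $\|x_i\|_2$ is at most $6\sqrt{\epsilon_0}=\eta$. Since $\|Wx_i\|_1\le M\|x_i\|_2$, we get $\|z'\|_1\le\eta h$. The other $\theta c$ entries contribute at most $\sqrt{\theta c}\,\|z\|_2$, which proves (Y2).

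**(iv). Proof of (a) and (b).** For (a), choose $\varrho$ so close to $1/\delta$ that $1/\theta>\gamma$. Take $\Lambda=\lambda_\alpha=1$ and $Q=R=1/\lambda_\sigma=T$. As $T\to\infty$, the ratio $\psi(\theta)/\psi(1)$ tends to $1/\theta$. Fix $T$ large, and then $L$ large. By Lemma 2, the optimal costs in cases (ii) and (iii) are separated by a factor greater than $\gamma$.

For (b), take $R=\lambda_\alpha=1$, $Q=T$, and $\lambda_\sigma=\Lambda=1/T$. Choose $\delta$ and $\varrho$ so close to one that $\theta\le T^{-2}$. Then $\psi(1)\le2/T$ and $\psi(\theta)\ge(1+2/T)^{-1}$. Lemma 2 proves the claim for $\bar w_0^*$ when $T$ and $L$ are large.

**(v). Proof of (c).** Take $A$ from the $2\to1$ norm problem and let $Z=\ker(A-I)$. We may assume that $Z$ is a nonzero proper subspace, since the other cases are decided directly. Put
$$\theta=\max_{0\ne z\in Z}\frac{\|z\|_1^2}{c\|z\|_2^2}.$$
Then either $\theta=1$ or $\theta\le(\sqrt{2/\pi}+\epsilon_0)^2$. Taking a direct sum of copies of $Z$ preserves $\theta$ and ensures $c\ge L$.

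Choose $G$ with full row rank and kernel $Z$, scaled so that $\|G^\dagger\|_2\le\eta^2$, and let $\mathbb V=\mathbb R^r$. Multiples of a maximizer give (Y1). Any $z$ as in (Y2) lies within $\eta^{3/2}$ of its orthogonal projection onto $Z$, which gives (Y2).

By (9), $K\bar\varepsilon\le\bar c$ if $\Lambda=2\lambda_\alpha/\bar c$, and $c_{pe}\le\bar c$ for large $L$. The first claim follows as in (a), with $\Lambda=1$, $\lambda_\alpha=\bar c/2$, and $\epsilon_0$ small. For arbitrary weights, $\psi$ is strictly decreasing, so Lemma 2 separates the two cases by a fixed gap in $\bar w_0^*$. ∎

Theorems 3 and 5(a) together show that, unless P = NP, the best constant approximation factor for $d/K\le\delta$ is exactly $1/(1-\delta)$. Without a bound on $d/K$, no constant factor is achievable. Part (b) shows that the difficulty reaches the control action: it is hard to tell whether the scheme leaves an actuator nearly at rest or nearly saturates it.

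**Remark 3.** The instances in (a) and (b) contain many weakly excited inputs that do not act on the output, and $c_{pe}\bar\varepsilon$ is not small for them. Theorems 2 and 5(c) cover strongly excited data. We have not determined the best approximation factor within that narrower class, or for a bounded number of inputs.

## VI. Example

We evaluate the bounds for the four-tank example of [1], where $m=p=2$, $n=4$, $L=30$, and $N=400$. Here $d=136$ and $K=367$. For every noise realization and all weights, Theorem 3 gives a feasible point of (1) within the factor $367/231<1.59$ of optimal. With $N=4000$, the factor is below $1.04$.

The example uses $\lambda_\alpha=50$, $\lambda_\sigma=1000$, and uniform noise with $\bar\varepsilon=0.002$, so $\bar e=0.001$. The asymptotic sufficient weight from Proposition 1 is $\lambda_\alpha/(K\bar e)\approx136$. This is consistent with the observation in [1] that (1d) held without being imposed. At this data length the comparison is only indicative. A certificate for a given record requires the linear programs (2).

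## VII. Conclusion

We located two exact thresholds for the online problem of robust data-driven MPC. The slack constraint is redundant for $\lambda_\sigma\ge\kappa\lambda_\alpha$, and exact solution is NP-hard at every fixed fraction of this weight. For $d/K\le\delta<1$, a convex QP achieves the factor $1/(1-\delta)$, and any smaller constant is NP-hard to achieve when the number of inputs may grow. Under the assumptions of Theorem 4, this QP also gives practical exponential stability. The best factor for strongly excited data, and the complexity below the threshold for random data, remain open.
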